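# The Rate of Convergence of Reduced Hessian Methods with a Moving Null Space Basis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how the speed of reduced Hessian successive quadratic programming depends on the motion of the orthonormal null space basis $Z_k$. The methods considered use the BFGS update and backtrack either on Fletcher's merit function or on the $\ell_1$ function with a second order correction. The weight is assumed to be eventually constant and large enough. Suppose the iterates converge R-linearly to a regular minimizer whose reduced Hessian is positive definite with condition number at most $\kappa$, and let $\bar\delta$ be the upper limit of the averages of the trace norms of $Z_{k+1}-Z_k$. We prove that the R-factor is $O(\bar\delta)$, and that it is at most $10(\kappa^{1/2}-\kappa^{-1/2})\bar\delta$ when $\bar\delta$ is small enough. With four or more degrees of freedom the latter bound is sharp within a factor of 40. In particular, convergence is R-superlinear whenever $\bar\delta=0$. The bases need not converge, and the BFGS matrices are not assumed bounded. Examples show that no nonsummable bound on the changes of basis guarantees multistep Q-superlinear convergence, and that the standard Householder basis can make convergence exactly linear.

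**Key words.** constrained optimization, reduced Hessian methods, BFGS method, null space basis, R-superlinear convergence

**AMS subject classification.** 65K05, 90C53, 90C55

## 1. Introduction

This paper concerns the speed of reduced Hessian methods for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c:\mathbf R^n\to\mathbf R^t$. Write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_t]$ and $r=n-t$. At $x_k$ such a method selects an $n\times r$ matrix $Z_k$ with $A_k^TZ_k=0$ and $Z_k^TZ_k=I$, and searches along

$$d_k=-Z_kB_k^{-1}Z_k^Tg_k-A_k(A_k^TA_k)^{-1}c_k. \tag{1.2}$$

The matrix $B_k$ is a BFGS approximation to the reduced Hessian of the Lagrangian. It was built in the earlier bases and is used in the basis $Z_k$, so every turn of the basis spoils some of the information it holds.

Byrd and Nocedal (1988) proved two kinds of local results for these methods. Their R-linear convergence theorems hold for every choice of bases. Their two-step Q-superlinear convergence theorems require

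$$\|Z_k-Z_*\|=O(\|x_k-x_*\|) \tag{1.3}$$

for some basis $Z_*$ at the solution $x_*$. We ask what lies between the two: *if the basis never settles down, what rate of convergence does a given speed of turning allow?*

Earlier work has sought to remove the motion of the basis. Coleman and Conn (1984) and Nocedal and Overton (1985) take the basis to be a smooth function of $x$. Coleman and Sorensen (1984) observed that the standard QR factorization does not provide such a function, and they and Gill et al. (1985) gave remedies. Byrd and Schnabel (1986) showed that a globally continuous choice does not exist in general, and proposed methods that do not depend on the choice. Smooth fields of bases are likewise used to transport quasi-Newton matrices on manifolds (Huang, Absil and Gallivan (2017)).

Analytically, the closest results concern the BFGS method with a Hessian that settles down. Griewank (1991) obtained R-superlinear convergence when the gradient is merely strictly differentiable at the minimizer. For Lipschitz Hessians, Rodomanov and Nesterov (2021), Rodomanov (2024) and Jin, Jiang and Mokhtari (2024) gave nonasymptotic bounds, which have the form $(C/k)^{k/2}$ for the error in $x$. These analyses rest on the trace and determinant function of Byrd and Nocedal (1989). Roughly speaking, an update lowers that function by the *square* of the relative error along the step. A rotation of size $\delta$ can raise it by $\delta$ times a quantity that grows with $\|B_k\|$. Even for bounded matrices, this balance suggests only a convergence factor of order $\sqrt\delta$.

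We show that the factor is of order $\delta$, without assuming that the matrices are bounded. Let $\|\cdot\|_{\rm tr}$ be the sum of the singular values, let $\kappa>1$ bound the condition number of the reduced Hessian at $x_*$, and put

$$\delta_k=\|Z_{k+1}-Z_k\|_{\rm tr},\qquad \bar\delta=\limsup_{k\to\infty}\frac{\delta_1+\dots+\delta_k}{k},\qquad \chi=\kappa^{1/2}-\kappa^{-1/2}. \tag{1.4}$$

We keep the hypotheses of Theorems 5.3 and 5.5 of Byrd and Nocedal (1988), which include R-linear convergence, but delete (1.3). If $\bar\delta$ is below a threshold that depends only on $\kappa$ and the line search constant, we prove that

$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le 10\,\chi\,\bar\delta . \tag{1.5}$$

A bound with a larger constant holds for every $\bar\delta$. If $r\ge4$ and each change of basis is limited to a sufficiently small $\delta$ in the spectral norm, the worst possible value of the left side lies between $\frac14r\chi\delta$ and $10r\chi\delta$. Thus the dependence on the speed, the dimension and the conditioning is determined up to an absolute constant. We know of no earlier estimate of the rate in terms of the speed of a nonconvergent basis.

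Section 2 states the algorithms and shows that the Householder basis can destroy superlinear convergence. Section 3 develops the main tool, a characteristic polynomial evaluated at a complex point near 1. Section 4 proves the upper bounds. Section 5 proves the lower bound and shows that R-rates cannot be replaced by Q-rates.

**Notation.** The Lagrangian is $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $\hat\lambda=-(A^TA)^{-1}A^Tg$ is the least squares multiplier. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|p\|_G=\|G^{1/2}p\|$, and $\mathbf e_j$ for the $j$th coordinate vector. The left side of (1.5) is called the R-factor.

## 2. The Algorithms and an Example

### 2.1 The Algorithms

The merit function $\varphi$ is either Fletcher's function or the $\ell_1$ function,

$$\Phi_\nu=f+\hat\lambda^Tc+\tfrac12\nu\|c\|^2,\qquad \phi_\mu=f+\mu\|c\|_1,$$

and $D\varphi(x;d)$ is its directional derivative. The following statement combines Algorithms 2.1 and 5.1 of Byrd and Nocedal (1988). The choice of $y_k$ is due to Coleman and Conn (1984).

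**Algorithm 2.1**

Fix $\eta\in(0,\frac12)$, $0<\tau<\tau'<1$, a point $x_1$ and a symmetric positive definite matrix $B_1$. For $k=1,2,\dots$ do the following.

(1) Choose $Z_k$. Set $u_k=Z_k^Tg_k$ and $p_k=-B_k^{-1}u_k$, and define $d_k$ by (1.2).

(2) Starting from $\alpha_k=1$, reduce $\alpha_k$ by factors in $[\tau,\tau']$ until
$$\varphi(x_k+\alpha_kd_k)\le\varphi(x_k)+\eta\alpha_kD\varphi(x_k;d_k), \tag{2.1}$$
and set $x_{k+1}=x_k+\alpha_kd_k$. There is one exception. If $\varphi=\phi_\mu$ and the unit step fails, first compute $w_k=-A_k(A_k^TA_k)^{-1}c(x_k+d_k)$. If
$$\phi_\mu(x_k+d_k+w_k)\le\phi_\mu(x_k)+\eta D\phi_\mu(x_k;d_k), \tag{2.2}$$
keep $\alpha_k=1$ and set $x_{k+1}=x_k+d_k+w_k$.

(3) With a multiplier estimate $\lambda_k$, set
$$s_k=\alpha_kp_k,\qquad y_k=Z_k^T[\nabla_xL(x_k+Z_ks_k,\lambda_k)-\nabla_xL(x_k,\lambda_k)].$$
If $s_k=0$ let $B_{k+1}=B_k$. Otherwise let
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{2.3}$$

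**Assumptions 2.1**

(1) The point $x_*$ is a local minimizer of (1.1) with multiplier $\lambda_*$, the functions $f$ and $c$ are $C^3$ near $x_*$, and $A(x_*)$ has full column rank. For an orthonormal null space basis $Z_*$ at $x_*$, the matrix $G_*=Z_*^T\nabla^2_{xx}L(x_*,\lambda_*)Z_*$ is positive definite with condition number at most $\kappa$, where $\kappa>1$.

(2) $\|x_k-x_*\|=O(\theta^k)$ for some $\theta\in(0,1)$, and $\|\lambda_k-\lambda_*\|=O(\|x_k-x_*\|)$.

(3) The weight is eventually constant, with $\mu>\|\lambda_*\|_\infty$ or $\nu\ge\bar\nu$. The number $\bar\nu$ depends only on the problem and on $\eta$, and is fixed in Lemma 4.3.

Sections 4 and 5.4 of Byrd and Nocedal (1988) give sufficient conditions for R-linear convergence that place no restriction on the bases. From that paper we use the formulas for $D\varphi$, recalled below, and Lemma 4.1, which states that near $x_*$

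$$\|x_k-x_*\|\quad\text{and}\quad\|u_k\|+\|c_k\|\quad\text{are bounded by constant multiples of each other.} \tag{2.4}$$

### 2.2 Linear Convergence with the Householder Basis

Some restriction on the bases is necessary for a superlinear rate. Let $n=4$, put $\omega_1=(x^{(3)}+x^{(2)})/\sqrt2$ and $\omega_2=(x^{(3)}-x^{(2)})/\sqrt2$, and take

$$f=\omega_1^2+\tfrac52\omega_2^2,\qquad c=\big(x^{(4)}+x^{(1)}\omega_2,\ x^{(1)}\big)^T.$$

The feasible set is the plane $x^{(1)}=x^{(4)}=0$, and $x_*=0$. Iterates that start in this plane remain in it, and both merit functions equal $f$ there.

On the plane, $A=[\omega_2\mathbf e_1+\mathbf e_4,\ \mathbf e_1]$. Compute $Z$ by Householder QR with the usual rule: a subcolumn $a$ is mapped to $-{\rm sign}(a_1)\|a\|$ times the first coordinate vector, with ${\rm sign}(0)=1$. Put $\varsigma={\rm sign}(\omega_2)$. The first reflector fixes $\mathbf e_2$ and $\mathbf e_3$, and makes the trailing part of the second column a positive multiple of $(0,0,-\varsigma)^T$. The second reflector fixes $\mathbf e_3$ and maps $\mathbf e_4$ to $\varsigma\mathbf e_2$. Hence $Z=[\mathbf e_3,\ \varsigma\mathbf e_2]$. A change in the sign of $\omega_2$ therefore acts on $ZBZ^T$ by interchanging the coordinates $\omega_1$ and $\omega_2$.

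In these coordinates start from

$$\omega=\begin{pmatrix}3\\ 3\sqrt2/5\end{pmatrix},\qquad Z_1B_1Z_1^T=\bar B=\frac13\begin{pmatrix}16&\sqrt2\\ \sqrt2&8\end{pmatrix}.$$

The gradient is $(6,3\sqrt2)^T$ and the step is $-(1,\sqrt2)^T$. The unit step minimizes $f$ along the line, so it is accepted. The new point is $\frac23S\omega$, where $S={\rm diag}(1,-1)$. The update (2.3) gives

$$\frac13\begin{pmatrix}8&-\sqrt2\\ -\sqrt2&16\end{pmatrix}.$$

Since $\omega_2$ has changed sign, the coordinates are interchanged and this matrix becomes $S\bar BS$. By symmetry the next iteration produces $\frac49\omega$ and $\bar B$. Thus $\|x_{k+1}-x_*\|=\frac23\|x_k-x_*\|$ for all $k$. For comparison, steepest descent in the plane with exact line searches has R-factor at most $\frac37$.

## 3. The BFGS Update with a Moving Target

This section makes no reference to constraints. The letters $B$, $G$ and $G'$ denote symmetric positive definite $r\times r$ matrices. We measure changes of curvature by

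$${\rm dist}(G,G')=\sum_{j=1}^r|\ln\lambda_j(G^{-1}G')|,$$

where $\lambda_j(\cdot)$ denotes an eigenvalue. This is a known metric (Bhatia (2007), Chapter 6). The triangle inequality holds because the sum of the positive logarithms is the maximum of $\ln[\det(X^TG'X)/\det(X^TGX)]$ over matrices $X$ with independent columns, the empty matrix included, and similarly for the negative logarithms.

Fix $\sigma\in(0,1]$, and put $z=1+i\sigma$ and $\beta=|z|/\sigma$. Define

$$V(B,G)=\ln|\det(B^{-1}-zG^{-1})|,\qquad N(p;B,G)=\sigma\|G^{-1/2}(B^{-1}-zG^{-1})^{-1}p\|.$$

In terms of the relative error $E=G^{1/2}B^{-1}G^{1/2}-I$,

$$V=\ln|\det(E-i\sigma I)|-\ln\det G,\qquad N=\sigma\|(E-i\sigma I)^{-1}G^{1/2}p\|. \tag{3.1}$$

So $N$ is a norm that discounts the eigendirections in which the relative error exceeds $\sigma$. We also have

$$N(B^{-1}u;B,G)=\sigma\|(I-zG^{-1/2}BG^{-1/2})^{-1}G^{-1/2}u\|.$$

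Since $\sigma/|z|\le|1-z\lambda|\le1+2\lambda$ for $\lambda>0$, it follows that when $I\preceq G\preceq MI$,

$$\frac{\sigma\|u\|}{\sqrt M(1+2\|B\|)}\le N(B^{-1}u;B,G)\le2\|u\|. \tag{3.2}$$

The first lemma shows that the decrease of $V$ in an update controls both the current direction and the next one.

**Lemma 3.1** *Let $p\ne0$, $\alpha>0$, $u=-Bp$, $s=\alpha p$ and $y=Gs$, and let $B_+$ be the BFGS update of $B$. Put*

$$q=\frac{p^TBp}{p^TGp},\qquad a=V(B,G)-V(B_+,G),\qquad p_+=-B_+^{-1}(u+y).$$

*Then $a\ge0$ and*

$$\|p\|_G\le e^aN(p;B,G), \tag{3.3}$$
$$N(p_+;B_+,G)\le\big(|q-\alpha|+q\sigma e^{a/2}\big)\|p\|_G, \tag{3.4}$$
$$|\ln q|\le{\rm dist}(B,G)-{\rm dist}(B_+,G). \tag{3.5}$$

**Proof:** The statement is invariant under linear changes of variables and under scaling of $p$, so we may take $G=I$ and $p=\mathbf e_1$. The inverse form of the BFGS update shows that

$$E=\begin{pmatrix}\varepsilon&v^T\\ v&F\end{pmatrix}\quad\text{is replaced by}\quad E_+=\begin{pmatrix}0&0\\0&F\end{pmatrix}.$$

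Let $\zeta=\varepsilon-i\sigma-v^T(F-i\sigma I)^{-1}v$ be the Schur complement of $F-i\sigma I$ in $E-i\sigma I$. Then

$$e^a=\frac{|\zeta|}{\sigma}\ge\frac{|{\rm Im}\,\zeta|}{\sigma}=1+\|(F-i\sigma I)^{-1}v\|^2. \tag{3.6}$$

In particular $a\ge0$. The $(1,1)$ entry of $(E-i\sigma I)^{-1}$ is $1/\zeta$, so $N(p;B,I)\ge\sigma/|\zeta|=e^{-a}$. This is (3.3).

Write $Bp=(q,h^T)^T$. The second block of the equation $(I+E)Bp=\mathbf e_1$ reads $(I+F)h=-qv$. Since $u+y=(\alpha-q,-h^T)^T$, we obtain

$$p_+=\begin{pmatrix}q-\alpha\\-qv\end{pmatrix},\qquad N(p_+;B_+,I)^2=(q-\alpha)^2+q^2\sigma^2\|(F-i\sigma I)^{-1}v\|^2.$$

Now (3.4) follows from (3.6).

Finally, consider the logarithms of the eigenvalues of $I+E$. By interlacing, neither the sum of their positive parts nor the sum of their negative parts increases in the update. (This monotonicity is due to Fletcher (1970).) The difference of the two sums changes by $\ln[\det(I+F)/\det(I+E)]=\ln q$. Hence their total falls by at least $|\ln q|$. □

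The Schur complement identity in (3.6) is a standard device for resolvents in random matrix theory; see Bai and Silverstein (2010). The next lemma bounds the cost of moving the target. It is essential that its bounds do not involve $B$.

**Lemma 3.2** *If $\gamma={\rm dist}(G,G')$, then for all $B$ and $p$*

$$V(B,G')\le V(B,G)+\beta\gamma,\qquad N(p;B,G')\le e^{(\beta+1/2)\gamma}N(p;B,G).$$

**Proof:** Since $\beta\ge1$, Bernoulli's inequality gives

$$1+\beta(e^x-1)\le e^{\beta x}\qquad(x\ge0). \tag{3.7}$$

Put $S=B^{-1}-zG^{-1}$, $S'=B^{-1}-zG'^{-1}$ and $D=G^{1/2}G'^{-1}G^{1/2}-I$. Then

$$G^{1/2}S'G^{1/2}=(E-i\sigma I)(I+X),\qquad X=-z(E-i\sigma I)^{-1}D.$$

The singular values of $X$ are at most $\beta$ times those of $D$. The latter are $|\lambda_j^{-1}-1|\le e^{|\ln\lambda_j|}-1$, where $\lambda_j=\lambda_j(G^{-1}G')$. Weyl's inequality bounds $|\det(I+X)|$ by the product of the numbers $1+s$, with $s$ running over the singular values of $X$. By (3.7) this product is at most $e^{\beta\gamma}$, which proves the first assertion.

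For the second, let $E'=G'^{1/2}B^{-1}G'^{1/2}-I$. The identity $S'^{-1}=S^{-1}+S'^{-1}(S-S')S^{-1}$ gives

$$G'^{-1/2}S'^{-1}p=\Big[I+z(E'-i\sigma I)^{-1}\big(I-G'^{1/2}G^{-1}G'^{1/2}\big)\Big]G'^{-1/2}S^{-1}p.$$

The bracket has norm at most $1+\beta(e^\gamma-1)\le e^{\beta\gamma}$, and $\|G'^{-1/2}G^{1/2}\|\le e^{\gamma/2}$. □

We now consider a sequence of updates. For $k\ge k_0$ let $I\preceq G_k\preceq MI$ and $\alpha_k\in(0,1]$, and let the vectors $u_k$ be arbitrary. Suppose that $p_k=-B_k^{-1}u_k$, $s_k=\alpha_kp_k$ and $y_k=G_ks_k$, and that $B_k$ is updated as in Algorithm 2.1 from a positive definite $B_{k_0}$. Define

$$\xi_k=u_{k+1}-u_k-y_k,\qquad\gamma_k={\rm dist}(G_k,G_{k+1}),\qquad N_k=N(p_k;B_k,G_k),\qquad b_k=\frac{\|u_k\|}{\|p_k\|}.$$

Let $q_k$ and $a_k$ be the quantities of Lemma 3.1 for the $k$th update. When $p_k=0$ we set $q_k=1$ and $a_k=b_k=0$. Finally put

$$\Gamma_k=\exp\big\{(\beta+\tfrac12)\gamma_k+\tfrac32a_k+(\beta+1)|\ln q_k|\big\}\ge1.$$

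**Theorem 3.3** *For all $k\ge k_0$,*

$$\|p_k\|\le e^{a_k}N_k\le\Gamma_kN_k,\qquad N_{k+1}\le\Gamma_k(\sigma+1-\alpha_k)N_k+2\|\xi_k\|. \tag{3.8}$$

*Moreover there is a constant $C_0$, independent of $\sigma$ and $K$, such that with $\Lambda=\sum_{k=k_0}^K\gamma_k$,*

$$\sum_{k=k_0}^{K+1}|\ln q_k|\le\Lambda+C_0,\qquad\sum_{k=k_0}^{K+1}a_k\le\beta\Lambda+\frac{C_0}\sigma,\qquad\sum_{k=k_0}^{K}\ln\Gamma_k\le\Big(\frac7{2\sigma}+5\Big)\Lambda+\frac{C_0}\sigma, \tag{3.9}$$

$$\sum_{k=k_0}^{K+1}b_k\le MK+C_0,\qquad\|B_{K+1}\|\le MK+C_0. \tag{3.10}$$

**Proof:** The first part of (3.8) follows from (3.3). For the second, write

$$p_{k+1}=-B_{k+1}^{-1}(u_k+y_k)-B_{k+1}^{-1}\xi_k.$$

By (3.2) the last term contributes at most $2\|\xi_k\|$ to $N_{k+1}$. The first term vanishes if $p_k=0$. Otherwise, by Lemmas 3.1 and 3.2, it contributes at most

$$e^{(\beta+1/2)\gamma_k+3a_k/2}\big[1-\alpha_k+|q_k-1|+\sigma q_k\big]N_k.$$

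By (3.7) we have $q_k+|q_k-1|/\sigma\le e^{(\beta+1)|\ln q_k|}$, and (3.8) follows.

The first sum in (3.9) telescopes by (3.5) and the triangle inequality. By Lemma 3.2 the second sum is at most $V(B_{k_0},G_{k_0})-V(B_{K+2},G_{K+1})+\beta\Lambda$. Here the first term is bounded above independently of $\sigma$, and $V(B_{K+2},G_{K+1})\ge r\ln(\sigma/M)$ by (3.1). The third bound follows from the first two and $\beta\le1+1/\sigma$, after enlarging $C_0$.

For (3.10) we use the trace argument of Powell (1976). If $s_k\neq 0$, then $\|B_ks_k\|^2/s_k^TB_ks_k\ge b_k$ and $\|y_k\|^2/y_k^Ts_k\le M$. Hence ${\rm tr}\,B_{k+1}\le{\rm tr}\,B_k-b_k+M$ for every $k$, and it remains to sum. □

When $\sigma$ is a multiple of $\Lambda/K$ and $\Lambda$ is large, the geometric mean of the $\Gamma_k$ is bounded. Unit steps then contract $N_k$ by a factor of order $\sigma$ on average, apart from the terms $\xi_k$.

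## 4. Rate of Convergence

Throughout this section Assumptions 2.1 hold. As in Byrd and Nocedal (1988), the matrices $B_k$ of a run are understood to be positive definite; near $x_*$ the update preserves this property. Multiplying $f$, $B_1$, the multipliers and the weights by one positive constant does not change the iterates. We may therefore suppose that the least eigenvalue of $G_*$ is $\frac32$, and we put $M=2\kappa$. For large $k$ we have $y_k=G_ks_k$, where

$$G_k=Z_k^T\int_0^1\nabla^2_{xx}L(x_k+\vartheta Z_ks_k,\lambda_k)\,d\vartheta\;Z_k.$$

We use the notation of Section 3 with these matrices.

### 4.1 Estimates for One Iteration

**Lemma 4.1** *For every orthogonal matrix $Q$, ${\rm dist}(G_*,Q^TG_*Q)\le\chi\|Q-I\|_{\rm tr}$.*

**Proof:** A scalar multiple of $G_*^{1/2}$ equals $e^Y$, with $Y$ symmetric and $\|Y\|\le\frac14\ln\kappa$. Let $T=e^YQe^{-Y}$. The distance in question is the sum of $2|\ln s|$ over the singular values $s$ of $T$. Since $2|\ln s|\le|s-s^{-1}|$, it is at most $\|T-T^{-T}\|_{\rm tr}$. With $X=Q-I$,

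$$T-T^{-T}=e^YXe^{-Y}-e^{-Y}Xe^Y=2(\sinh Y\,X\cosh Y-\cosh Y\,X\sinh Y).$$

The trace norm of this matrix is at most $4\sinh\|Y\|\cosh\|Y\|\,\|X\|_{\rm tr}\le\chi\|X\|_{\rm tr}$. □

**Lemma 4.2** *There are constants $C$ and $k_0$ such that for all $k\ge k_0$ we have $I\preceq G_k\preceq MI$ and*

$$\gamma_k\le\chi\delta_k+C\theta^k, \tag{4.1}$$
$$\|c_{k+1}\|\le(1-\alpha_k)\|c_k\|+C\theta^k(\|p_k\|+\|c_k\|), \tag{4.2}$$
$$\|\xi_k\|\le\delta_k\min\{\|u_{k+1}\|,\,2\|u_k+y_k\|\}+C(\|c_k\|+\theta^k\|p_k\|). \tag{4.3}$$

**Proof:** Since $s_k=Z_k^T(x_{k+1}-x_k)$, both $s_k$ and $\alpha_kd_k$ are $O(\theta^k)$. A correction $w_k$, if it is used, is $O(\|\alpha_kd_k\|^2)$. Hence

$$x_{k+1}-x_k=\alpha_kd_k+O\big(\theta^k(\|p_k\|+\|c_k\|)\big)=Z_ks_k+O(\|c_k\|+\theta^k\|p_k\|). \tag{4.4}$$

Taylor's theorem and $A_k^Td_k=-c_k$ now give (4.2).

The projector $Z_kZ_k^T$ is a smooth function of $x_k$, so it equals $Z_*Z_*^T+O(\theta^k)$. If $Q_k$ is the orthogonal polar factor of $Z_*^TZ_k$, it follows that

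$$Z_k=Z_*Q_k+O(\theta^k),\qquad G_k=Q_k^TG_*Q_k+O(\theta^k). \tag{4.5}$$

This gives the bounds on $G_k$. The function dist is Lipschitz on compact sets of positive definite matrices, so Lemma 4.1 with $Q=Q_{k+1}Q_k^T$ gives (4.1).

Put $\tilde u=Z_k^TZ_{k+1}u_{k+1}=Z_k^T\nabla_xL(x_{k+1},\hat\lambda_{k+1})$. We have $Z_k^T\nabla_xL(x_k,\hat\lambda_{k+1})=u_k$, and so (4.4) yields

$$\tilde u=u_k+y_k+O(\|c_k\|+\theta^k\|p_k\|).$$

Also $\|u_{k+1}-\tilde u\|=\|(Z_{k+1}-Z_k)^TZ_{k+1}u_{k+1}\|\le\delta_k\|u_{k+1}\|$. By (4.5), $\|u_{k+1}\|\le2\|\tilde u\|$ for large $k$. These three relations and $\delta_k\le2r$ prove (4.3). □

The usual proofs that unit steps are accepted require $(B_k-G_k)p_k$ to be small. We do not have this, but it is enough that the scalar $q_k$ be near 1.

**Lemma 4.3** *Let $\bar\eta=(1-2\eta)/4$. If $\bar\nu$ is chosen large enough, then for all large $k$ the inequality $|\ln q_k|\le\bar\eta$ implies $\alpha_k=1$.*

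**Proof:** Put $P=p_k^TB_kp_k=q_kp_k^TG_kp_k$. Since $q_k\ge1-\bar\eta$, we have $\|p_k\|\le2\|u_k\|$, and thus $d_k=O(\theta^k)$. We also have $(1-\eta)q_k\ge\frac12+\bar\eta$. Let $L_k=L(\cdot,\hat\lambda_k)$, so that $\nabla L_k(x_k)=Z_ku_k$. Taylor's theorem gives

$$L_k(x_k+d_k)-L_k(x_k)+\eta P\le-\bar\eta\|p_k\|^2+C_*\|c_k\|(\|p_k\|+\|c_k\|)+o(\|d_k\|^2), \tag{4.6}$$

where $C_*$ depends only on the problem.

For Fletcher's function,

$$\Phi_\nu(x_k+d_k)=L_k(x_k+d_k)+O(\|d_k\|^3),\qquad D\Phi_\nu(x_k;d_k)=-P+c_k^T\hat\lambda'(x_k)d_k-\nu\|c_k\|^2.$$

So for the unit step, the left side of (2.1) minus the right side is at most the right side of (4.6), with a larger $C_*$, minus $(\frac12-\eta)\nu\|c_k\|^2$. Choose $\bar\nu$ so that for $\nu\ge\bar\nu$ the resulting quadratic form in $(\|p_k\|,\|c_k\|)$ is negative definite. Then (2.1) holds for large $k$.

For the $\ell_1$ function, $w_k=O(\|d_k\|^2)$, $\nabla L_k(x_k)^Tw_k=0$ and $c(x_k+d_k+w_k)=O(\|d_k\|^3)$. Hence

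$$\phi_\mu(x_k+d_k+w_k)=L_k(x_k+d_k)+O(\|d_k\|^3).$$

With $\pi_k=\mu\|c_k\|_1-\hat\lambda_k^Tc_k$ we have $\phi_\mu(x_k)=L_k(x_k)+\pi_k$ and $D\phi_\mu(x_k;d_k)=-P-\pi_k$. The left side of (2.2) minus the right side is therefore at most the right side of (4.6) minus $(1-\eta)\pi_k$. For large $k$, $\pi_k$ is at least a fixed positive multiple of $\|c_k\|$, so (2.2) holds. □

### 4.2 The Main Theorem

**Theorem 4.4** *Let $\{x_k\}$ be generated by Algorithm 2.1 with any choice of bases, and suppose that Assumptions 2.1 hold. Let $\Delta_K\ge\delta_1+\dots+\delta_K$ and $\Delta_K\to\infty$. Then for all sufficiently large $K$,*

$$\|x_{K+1}-x_*\|\le\Big(\frac{100\,\kappa}{1-2\eta}\,\frac{\Delta_K}K\Big)^K. \tag{4.7}$$

*Moreover there is $\epsilon_0>0$, depending only on $\kappa$ and $\eta$, such that for all sufficiently large $K$ with $\Delta_K\le\epsilon_0K$,*

$$\|x_{K+1}-x_*\|\le\Big(10\,\chi\,\frac{\Delta_K}K\Big)^K. \tag{4.8}$$

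**Proof:** Fix a large $K$ and put $\epsilon=\Delta_K/K$. We apply Theorem 3.3 with

$$\sigma=\frac{24\kappa\epsilon}{1-2\eta}\ \text{ for (4.7)},\qquad\sigma=\tfrac72\chi\epsilon\ \text{ for (4.8)}.$$

If $\sigma>1$ the assertion is trivial, so suppose $\sigma\le1$. In both cases $\sigma K\to\infty$. By (4.1), $\Lambda\le\chi\epsilon K+O(1)$. Let $\mathcal K$ be the set of integers in $[\sqrt K,K]$. From (3.9), (3.10) and Lemma 4.3 we obtain, for large $K$,

$$\sum_{\mathcal K}\ln\Gamma_k\le\Big(\frac7{2\sigma}+5\Big)\chi\epsilon K+o(K),\qquad\sum_{\mathcal K}4(b_k+M)\le24\kappa K, \tag{4.9}$$

$$\#\{k\in\mathcal K:\alpha_k<1\}\le\frac{8\chi\epsilon K}{1-2\eta}. \tag{4.10}$$

Define $U_k=N_k+K\|c_k\|$. For large $K$ and $k\in\mathcal K$ we have $2C/K+C\theta^k\le\sigma$ and $C(K+2)\theta^k\le\sigma/100$. Thus (3.8), (4.2) and (4.3) give

$$U_{k+1}\le\Gamma_k(1.01\sigma+1-\alpha_k)U_k+2\delta_k\min\{\|u_{k+1}\|,\,2\|u_k+y_k\|\}. \tag{4.11}$$

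Since $\|u_k+y_k\|\le(b_k+M)\|p_k\|\le(b_k+M)\Gamma_kU_k$, this implies

$$U_{k+1}\le1.01\,\sigma\,\Gamma_k\Big[1+\frac{1-\alpha_k}\sigma+\frac{\delta_k}\sigma\,4(b_k+M)\Big]U_k. \tag{4.12}$$

Three further facts let us pass from $U_k$ to the error. At the first index of $\mathcal K$ we have $U_k\le1$, by (3.2) and R-linear convergence. By (2.4), (3.2) and (3.10), $\|x_{K+1}-x_*\|=O(K^2)\,U_{K+1}$. Finally $\sigma^{-\sqrt K}=e^{o(K)}$. So if $U_{k+1}\le\sigma F_kU_k$ on $\mathcal K$ for some numbers $F_k$, then

$$\|x_{K+1}-x_*\|\le e^{o(K)}\sigma^K\prod_{\mathcal K}F_k. \tag{4.13}$$

*Proof of (4.7).* We use (4.12) for every $k\in\mathcal K$. Note that $\chi\le\kappa/2$, and that $\ln(1+x+y)\le x+\sqrt y$ for $x,y\ge0$. By (4.9), (4.10) and the Cauchy–Schwarz inequality, the logarithms of the brackets in (4.12) sum to at most

$$\frac{8\chi\epsilon K}{(1-2\eta)\sigma}+\Big(\frac{\epsilon K}\sigma\cdot24\kappa K\Big)^{1/2}\le\frac76K.$$

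Also $\sum_{\mathcal K}\ln\Gamma_k\le8.5\,\chi\epsilon K/\sigma+o(K)\le0.18K+o(K)$. Since $1.01\cdot24\cdot e^{1.35}<100$, inequality (4.13) gives (4.7).

*Proof of (4.8).* Call $k\in\mathcal K$ regular if $\alpha_k=1$ and $2\delta_kb_{k+1}e^{a_{k+1}}\le0.01$. For such $k$, (3.8) gives $2\delta_k\|u_{k+1}\|\le0.01\,U_{k+1}$. Moving this term to the left side of (4.11), we obtain

$$U_{k+1}\le1.03\,\sigma\Gamma_kU_k. \tag{4.14}$$

We next count the other indices. For large $K$, (3.9) and (3.10) give $\sum_{\mathcal K}a_{k+1}\le K$ and $\sum_{\mathcal K}b_{k+1}\le2MK$. If $2\epsilon_0^{1/4}\le0.01$, then $k$ is regular whenever

$$\alpha_k=1,\qquad\delta_k\le\epsilon^{3/4},\qquad b_{k+1}\le\epsilon^{-1/4},\qquad a_{k+1}\le\tfrac14\ln(1/\epsilon).$$

Hence at most $\iota K$ indices are not regular, where

$$\iota=\frac{8\chi\epsilon}{1-2\eta}+(1+2M)\epsilon^{1/4}+\frac4{\ln(1/\epsilon)}.$$

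For these we use (4.12) and the inequality $\ln(1+x+yy')\le\ln(1+x)+\sqrt y+\sqrt{y'}$. By (4.9), (4.10) and the Cauchy–Schwarz inequality, the logarithms of their brackets sum to at most $\Theta K$, where

$$\Theta=\frac{8\chi\epsilon}{1-2\eta}\ln\Big(1+\frac1\sigma\Big)+\sqrt{\iota/\chi}+\sqrt{24\kappa\iota}.$$

The number $\Theta$ depends only on $\epsilon$, $\kappa$ and $\eta$, and tends to zero with $\epsilon$. Choose $\epsilon_0$ so that $\Theta+5\chi\epsilon\le0.01$ for all $\epsilon\le\epsilon_0$. By (4.9), $\sum_{\mathcal K}\ln\Gamma_k\le(1+5\chi\epsilon)K+o(K)$. Therefore (4.12), (4.13) and (4.14) give

$$\|x_{K+1}-x_*\|\le e^{o(K)}\big(1.03\cdot\tfrac72\,e^{1.01}\chi\epsilon\big)^K.$$

Since $1.03\cdot\frac72e^{1.01}<10$, this proves (4.8). □

Taking $\Delta_K=\delta_1+\dots+\delta_K+\sqrt K$ gives the result announced in Section 1.

**Corollary 4.5** *Under Assumptions 2.1 the R-factor is at most $100\kappa\bar\delta/(1-2\eta)$, and it is at most $10\chi\bar\delta$ if $\bar\delta<\epsilon_0$. If $\bar\delta=0$, convergence is R-superlinear.*

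The condition $\bar\delta=0$ is much weaker than (1.3). It holds if $Z_{k+1}-Z_k\to0$, even when the bases go round forever. It continues to hold if the basis is also replaced arbitrarily on a set of iterations of density zero.

## 5. Sharpness of the Estimates

Both constructions below have $t=1$, a constant reduced Hessian $G$, and bases $Z_k=(Q_k^T,0)^T$ with $Q_1=I$ and $Q_{k+1}=R_kQ_k$ for rotations $R_k$. We take $\lambda_k=\lambda_*=0$. Put

$$I+E_k=G^{1/2}Q_kB_k^{-1}Q_k^TG^{1/2},\qquad\omega_k=G^{-1/2}Q_ku_k,\qquad T_k=G^{1/2}R_kG^{-1/2}.$$

In coordinates scaled by $G^{1/2}$, the null space step is $-(I+E_k)\omega_k$. Let $P_k$ be the orthogonal projector onto the orthogonal complement of this vector. As in Lemma 3.1,

$$I+E_{k+1}=T_k(I+P_kE_kP_k)T_k^T. \tag{5.1}$$

### 5.1 A Matching Lower Bound

If $\|Z_{k+1}-Z_k\|\le\delta$ in the spectral norm, then $\delta_k\le r\delta$. The factor $r$ is not an artifact of this conversion. The method removes the error in only one direction per iteration, while the rotations can build up error in all the others.

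**Theorem 5.1** *Let $r\ge4$, $\kappa>1$ and $\eta\in(0,\frac12)$. There are a quadratic program with $r$ degrees of freedom and a number $\epsilon_1>0$ with the following property. Suppose that $0<\hat\delta_k\le\epsilon_1$ and $|\hat\delta_k/\hat\delta_{k+1}-1|\le\epsilon_1$ for all $k$. Then a feasible $x_1$, a matrix $B_1$ and bases with $\|Z_{k+1}-Z_k\|\le\hat\delta_k$ can be chosen so that Assumptions 2.1 hold, all steplengths are 1, and*

$$\|x_{k+1}-x_*\|_G\ge\tfrac14\,r\chi\hat\delta_k\,\|x_k-x_*\|_G>0\qquad\text{for all }k.$$

**Proof:** It is enough to treat even $r$ and obtain the constant $\frac13$. For odd $r$ we then append a coordinate that stays zero, and use $\frac13(r-1)\ge\frac14r$.

Take $c(x)=x^{(r+1)}$, identify the feasible set with $\mathbf R^r$, and let $f=\frac12x^TGx$ depend only on the first $r$ coordinates. Here $G={\rm diag}(m_1,\dots,m_r)$ has distinct entries in $[1,\kappa]$, close to 1 for odd indices and close to $\kappa$ for even indices. Then $\omega_k=G^{1/2}x_k$. If $\|E_k\|$ is small, the unit step satisfies (2.1) and

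$$\omega_{k+1}=-E_k\omega_k. \tag{5.2}$$

For a symmetric matrix $D$ with zero diagonal, let $\Omega(D)$ be the skew matrix with off-diagonal entries $D_{jl}\sqrt{m_jm_l}/(m_j-m_l)$. Put $\rho_k=r\chi\hat\delta_k/2.8$, and write $E_k=\rho_kF_k$. We take $R_k=\exp(\rho_k\Omega(D_k))$, with $D_k$ to be chosen. Then $T_kT_k^T=I+\rho_kD_k+O(\rho_k^2)$, and (5.1) becomes

$$F_{k+1}=\frac{\rho_k}{\rho_{k+1}}\big[P_kF_kP_k+D_k+O(\rho_k)\big]. \tag{5.3}$$

The right side extends smoothly to $\rho_k=0$ as a function of $\omega_k\neq 0$, $F_k$, $D_k$, $\rho_k$ and $\rho_k/\rho_{k+1}$. It depends on $\omega_k$ only through the line that $\omega_k$ spans. We first study the limiting system in which $\rho_k=0$, $\rho_k/\rho_{k+1}=1$, and $\omega_{k+1}$ is a multiple of $F_k\omega_k$.

*A periodic orbit.* Read coordinate indices modulo $r$, and put

$$\Pi_j=I-\mathbf e_j\mathbf e_j^T,\qquad J_j=\mathbf e_j\mathbf e_{j+1}^T+\mathbf e_{j+1}\mathbf e_j^T,\qquad\bar F_j=\sum_{l=0}^{r-1}\Big(1-\frac l{r-1}\Big)J_{j+l}.$$

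Then $\bar F_j\mathbf e_j=\mathbf e_{j+1}$, and

$$\bar F_{j+1}=\Pi_j\bar F_j\Pi_j+\bar D_j,\qquad\bar D_j=\frac1{r-1}\sum_{l=1}^{r-1}J_{j+l}.$$

So the pairs $(\mathbf e_j,\bar F_j)$ form a periodic orbit of the limiting system. Each row and column of $\Omega(\bar D_j)$ has at most two nonzero entries, with moduli close to $1/((r-1)\chi)$. Since $2/(r-1)\le8/(3r)$, the $m_j$ can be fixed so that

$$\|\Omega(\bar D_j)\|<\frac{2.8}{r\chi}\qquad\text{for all }j. \tag{5.4}$$

*Stabilizing the orbit.* At an iteration $k\equiv j$, the state is the pair $(\omega,F)$, with $\omega$ rescaled to have $j$th component 1. Write $\omega=\mathbf e_j+\zeta$ and define the matrix

$$\Psi_j(\zeta)=\bar F_j-\mathbf e_jv^T-v\mathbf e_j^T,\qquad v=\Pi_j\bar F_j\zeta,$$

which has zero diagonal. The next vector $\mathbf e_{j+1}+\zeta'$ is a multiple of $F\omega$ and does not depend on $D_k$. We choose $D_k$ to be $\Psi_{j+1}(\zeta')$ minus the off-diagonal part of $P_kF_kP_k$. This rule is smooth near the orbit, and gives $D_k=\bar D_j$ on it.

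After one step of the limiting system, the state has the form $F=\Psi_j(\zeta)+{\rm diag}(h)$ with $h\in\mathbf R^r$, and this form persists. To first order in $(\zeta,h)$,

$$F\omega=\mathbf e_{j+1}+(\zeta_{j+1}+h_j)\mathbf e_j,\qquad P_k=\Pi_j-\zeta\mathbf e_j^T-\mathbf e_j\zeta^T.$$

Taking the diagonal of $P_kFP_k$, we find that the linearized step is

$$\zeta'=(\zeta_{j+1}+h_j)\mathbf e_j,\qquad h'=\Pi_jh-2\zeta_{j+1}\mathbf e_{j+1}.$$

Since $r\ge3$, we have $\zeta'_{j+2}=0$. So in every later linearized step the term corresponding to $\zeta_{j+1}$ is absent. The next $r$ steps then annihilate $h$, and one more annihilates $\zeta$. It follows that every product of $r+3$ consecutive Jacobians $\mathcal J_j$ of the limiting system along the orbit is zero.

Define norms on the tangent spaces by the finite sums

$$|X|_j=\|X\|+\sum_{l\ge1}2^l\|\mathcal J_{j+l-1}\cdots\mathcal J_jX\|.$$

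They satisfy $|\mathcal J_jX|_{j+1}\le\frac12|X|_j$. Thus, for every small radius, the limiting system maps the closed ball of that radius about the $j$th point of the orbit into the ball of three quarters of the radius about the next point.

*The actual iteration.* Fix such a radius. By continuity, if $\epsilon_1$ is small enough, the actual iteration maps each of these balls into the next. Start at $(\mathbf e_1,\bar F_1)$. If the radius and $\epsilon_1$ are small, then (5.4) holds with $D_k$ in place of $\bar D_j$, so that

$$\|Z_{k+1}-Z_k\|\le\rho_k\|\Omega(D_k)\|\le\hat\delta_k.$$

By (5.2), the ratio $\|\omega_{k+1}\|/\|\omega_k\|$ then lies between $(2.8/3)\rho_k=\frac13r\chi\hat\delta_k$ and $2\rho_k\le\frac12$. □

For $r\ge4$ and a sufficiently small constant bound $\delta$ on the spectral norms, Corollary 4.5 and Theorem 5.1 place the worst R-factor between $\frac14r\chi\delta$ and $10r\chi\delta$. They also determine the rate for slowly decaying motion. For the bound $(k+k_1)^{-\gamma}$, with $0<\gamma<1$ fixed and $k_1$ large, Theorems 4.4 and 5.1 show that the worst behavior of $\|x_k-x_*\|^{1/k}$ is of exact order $r\chi k^{-\gamma}$.

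### 5.2 Failure of Q-Superlinear Convergence

A slow rotation can accumulate unnoticed and then spoil several consecutive steps. For this reason Corollary 4.5 has no counterpart for Q-rates.

**Theorem 5.2** *Let $l\ge1$ be an integer, let $\eta\in(0,\frac12)$, and let $\hat\delta_k\ge0$ with $\sum\hat\delta_k=\infty$. There are a problem with $r=l+2$ and a run of Algorithm 2.1 satisfying Assumptions 2.1, with $\delta_k\le\hat\delta_k$ and $\alpha_k=1$ for all $k$, such that*

$$\limsup_{k\to\infty}\frac{\|x_{k+l}-x_*\|}{\|x_k-x_*\|}>0.$$

**Proof:** Let $H$ be the $r\times r$ tridiagonal matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Let $\mathbf 1$ be the vector of ones. Every trailing principal submatrix of $H$ maps the vector of ones to the first coordinate vector. Hence, starting from $I+E=H$ and $\omega=\mathbf 1$ with a fixed basis, the unit null space steps are $-\mathbf e_1,\dots,-\mathbf e_r$. Each of them minimizes $\frac12\|\omega\|^2$ along its line. After the last one, $\omega=0$ and $E=0$. We call these $r$ iterations a recovery.

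The matrix $H$ is positive definite with determinant 1, so its eigenvalues can be written as $m_j/m_{j+1}$, with positive $m_j$ and indices modulo $r$. Let $G$ have the same eigenvectors as $H$, with eigenvalues $m_j$. A suitably signed cyclic permutation of the eigenvectors is a rotation $R$ with

$$G^{1/2}RG^{-1}R^TG^{1/2}=H.$$

Write $R=e^\Omega$ with $\Omega$ skew. Since $\sum\hat\delta_k=\infty$, we can choose widely spaced indices $k_1<k_2<\cdots$ and rotations $R_k=e^{\vartheta_k\Omega}$, with $0\le\vartheta_k\|\Omega\|_{\rm tr}\le\hat\delta_k$, having two properties. The $\vartheta_k$ vanish for $k_j\le k\le k_j+r$. They sum to 1 before the first of these intervals, and between any two consecutive ones.

Write $x=(\bar x,\zeta)\in\mathbf R^r\times\mathbf R$ and take $c(x)=\zeta+\zeta^2$. Unit steps give $\zeta_{k+1}=\zeta_k^2/(1+2\zeta_k)$, and we start this sequence at a small $\zeta_1>0$. Let $\psi_0$ be a smooth function equal to 0 on $(-\infty,\frac13]$ and to 1 on $[\frac23,\infty)$. Define

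$$\psi(\zeta)=\sum_j\zeta_{k_j}^4\,\psi_0(\zeta/\zeta_{k_j})\,G^{-1/2}\mathbf 1,\qquad f(x)=\tfrac12\|\bar x-\psi(\zeta)\|_G^2.$$

The series converges uniformly together with its first three derivatives. So Assumption 2.1(1) holds at $x_*=0$, with reduced Hessian $G$.

Here $\omega_k=G^{1/2}(\bar x_k-\psi(\zeta_k))$. Start with $\omega_1=0$ and $B_1=G$, and suppose for the moment that all steplengths are 1. While $\omega_k=0$ no update occurs, and by (5.1) the rotations carry $I+E$ from $I$ to $H$. At $k=k_j$ the change in $\psi$ produces $\omega_{k+1}=\zeta_k^4\mathbf 1$. A recovery follows, after which the cycle repeats.

It remains to check the line search. Since $\psi'=0$ near every $\zeta_k$, near each iterate $f$ is independent of $\zeta$ and $\hat\lambda=0$. The test (2.1) thus splits into a part for $f$ and a part for the penalty term. We have $0<c_{k+1}\le c_k^2$. So for any weight at least 1 and small $\zeta_1$, the penalty part holds with a margin of at least a fixed positive multiple of $\zeta_k^2$. The part for $f$ holds except at $k=k_j$, where it fails by $\frac12r\zeta_k^8$. Hence all unit steps are accepted if $\zeta_1$ is small enough.

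The error is $O(\zeta_{k-r})$, so convergence is R-linear. For $k=k_j$ we have $\|x_{k+2}\|=O(\zeta_k^4)$, while

$$\bar x_{k+r}=\zeta_k^4G^{-1/2}\mathbf e_r+o(\zeta_k^4).$$

Since $r=l+2$, the theorem follows. □

## 6. Summary and Conclusions

Under Assumptions 2.1, the reduced Hessian BFGS method has an R-factor bounded by a multiple of the mean speed of its null space basis. For a sufficiently small speed $\delta$ in the spectral norm and $r\ge4$ degrees of freedom, the worst R-factor is $r(\kappa^{1/2}-\kappa^{-1/2})\delta$ up to absolute constants. Convergence of the bases is not needed for an R-superlinear rate, since zero mean speed suffices. On the other hand, no nonsummable bound on the changes of basis ensures an $l$-step Q-superlinear rate for all problems, and persistent Householder sign changes can reduce the rate to linear.

The estimates are asymptotic. The threshold $\epsilon_0$ produced by the proof of (4.8) is very small, although (4.7) needs no threshold. We have not determined the best constant in (1.5), nor proved a matching lower bound for $r=2$ or $r=3$. Theorem 3.3 uses nothing about the origin of the matrices $G_k$, so it may also be useful for other quasi-Newton iterations in which the curvature keeps changing.
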